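# When Wilkinson's bus arrives: Rounding errors in the QZ algorithm for singular pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple eigenvalue of a singular matrix pencil survives almost every small perturbation. This fact, quantified by the weak condition numbers of Lotz and Noferini, is the usual explanation for the success of the QZ algorithm on such pencils. We show that it does not carry over to the rounding errors that QZ actually commits. We work with real pencils, Givens rotations, binary rounding to nearest, and the standard normwise or elementwise deflation test. For a random regular pencil of order at least three, padded with zeros and written in random orthonormal bases, QZ misses every eigenvalue with a probability that stays bounded away from zero as the precision tends to infinity. For random system pencils with at least three states and $q\ge2$ proportional inputs and outputs, under a scaling condition, the limiting probability is at least $1-(7/8)^{q-1}$. It equals $1$ if fused multiply-add is used. We also prove that a threshold in the reduction phase removes the failure. For every real square pencil without infinite eigenvalues, almost every orthonormal choice of columns, and sufficiently high precision, the modified reduction followed by a backward stable iteration computes all simple eigenvalues to the order of the unit roundoff.

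## 1 Introduction

A square pencil $P(z)=A-zB$ is *singular* if its determinant vanishes identically. Its eigenvalues, the points at which its rank drops, are discontinuous functions of the data. Nevertheless, Wilkinson [14] observed that the QZ algorithm [9] usually returns them accurately, along with some meaningless values. Lotz and Noferini [8] measured how rare the harmful perturbations are. A random perturbation of small norm $\epsilon$ moves a simple eigenvalue, to first order and with probability $1-\delta$, by at most $\kappa_w(\delta)\epsilon$. The *weak condition number* $\kappa_w(\delta)$ is finite for every $\delta>0$. They argue that an algorithm which knows nothing about the singular structure has no reason to produce one of the exceptional perturbations.

QZ does have such a reason. Consider

$$
A-zB=\begin{bmatrix}-z&1&1-z\\ 1&-z&1-z\\ \eta&\eta&0\end{bmatrix}.
$$

For $\eta=0$ this pencil is singular, with simple eigenvalues $\pm1$. Think of $\eta=2^{-54}$ as a rounding error in double precision. It is harmless in itself, since the determinant is $2\eta(1-z^2)$.

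QZ removes the $(3,1)$ entry by rotating the last two rows through the angle $\eta$. This copies $-\eta$ times the second row of $B$ into the third row, which was exactly zero. The column rotation that restores the triangular form of $B$ is computed from this copy, and its angle is not small. Up to terms of order $\eta^2$ and factors $\pm\sqrt2$ in the last two columns, the result is

$$
\begin{bmatrix}-z&-z&2-z\\ 1&1&1-2z\\ 0&-2\eta&2\eta z\end{bmatrix}.
$$

The $(3,2)$ entry is now declared negligible, and the computation continues with the two diagonal blocks. Neither has $1$ or $-1$ as an eigenvalue.

Special inputs on which QZ fails have long been known. The question is whether its own rounding errors lead it into such a configuration when the singular input is chosen at random. In summary, the main contributions of this paper are

1. a proof that they do, with probability bounded below in all sufficiently high precisions, for dense random pencils with common null vectors and at least three eigenvalues (Theorem 3.1);
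2. a family of random system pencils on which, under a scaling condition, the probability of losing every eigenvalue is close or equal to one (Theorem 3.2);
3. a threshold rule that makes QZ accurate for any minimal indices, with generic columns, high enough precision and worst-case rounding errors, together with a class of pencils for which a large enough deflation tolerance already suffices (Theorem 4.1).

### 1.1 Related work

De Terán, Dopico and Moro [1] showed that the exceptional perturbation directions form a null set, and [8] made this quantitative. These results concern generic or random perturbations. Kressner and Šain Glibić [7] point out that such models are questionable for the roundoff of QZ. The survey [2, §14.4.1] likewise notes that weak condition numbers do not establish its reliability. We know of no earlier result on the probability that QZ fails under actual rounding.

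Methods designed for singular pencils either extract the regular part by a staircase reduction [11], as Wilkinson recommended, or introduce randomness deliberately [4–7]. Our threshold is a rank decision of the staircase kind. The proof in Section 4 shows that it makes QZ act much like the random projection method of Hochstenbach, Mehl and Plestenjak [5].

The movement of zeros along the diagonal of $B$ is familiar from the treatment of infinite eigenvalues, see Watkins [13]. The idea that rounding errors equidistribute for random data as the precision grows is also old, see Voevodin [12]. Lemma 3.3 is a standard form of it. Deflation tests are compared by Steel, Vandebril and Langou [10].

### 1.2 Organization of the paper

Section 2 fixes the arithmetic and the algorithm. Section 3 contains the two failure theorems and their proofs. Section 4 gives conditions under which QZ is accurate. Section 5 discusses the scope of the results.

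## 2 The QZ algorithm in floating-point arithmetic

All pencils are real. The *normal rank* $r$ of $P(z)=A-zB$ is its rank over $\mathbb R(z)$. A number $\lambda\in\mathbb C$ is an eigenvalue if $\operatorname{rank}P(\lambda)<r$, and infinity is an eigenvalue if $\operatorname{rank}B<r$.

We use binary arithmetic with $p$ significant bits, unbounded exponents, and rounding to nearest with ties to even. Put $u=2^{1-p}$. For $2^e<|x|<2^{e+1}$, the spacing of the floating-point numbers at $x$ is $\operatorname{sp}(x)=2^eu$, so

$$
u|x|/2<\operatorname{sp}(x)\le u|x|. \tag{2.1}
$$

The input is rounded entrywise. Each operation is rounded separately, unless fused multiply-add is mentioned.

To *annihilate $g$ against $f$* means the following. If $g=0$, do nothing. Otherwise compute

$$
\rho=\sqrt{f^2+g^2},\qquad c=f/\rho,\qquad s=g/\rho,
$$

using the exact values $|g|,0,\operatorname{sign}g$ when $f=0$. Overwrite $(f,g)$ by $(\rho,0)$. Overwrite every other pair $(x,y)$ in the same two rows, or columns, of $A$ and $B$ by

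$$
(cx+sy,\ cy-sx). \tag{2.2}
$$

The computed $c$ and $s$ have relative errors $O(u)$, and each computed pair has error $O(u)\|(x,y)\|$, with absolute constants [3, §19.6].

**Algorithm 2.1 (QZ).**

1. For $j=1,\dots,n-1$ and $i=n,\dots,j+1$, annihilate $b_{ij}$ against $b_{i-1,j}$ by a row rotation.
2. For $j=1,\dots,n-2$, perform *sweep $j$*: for $i=n,\dots,j+2$, annihilate $a_{ij}$ against $a_{i-1,j}$ by a row rotation, and then $b_{i,i-1}$ against $b_{ii}$ by a column rotation.
3. Compute the eigenvalues of the resulting Hessenberg-triangular pencil $H-zT$ by iteration.

Step 3 splits the problem at any subdiagonal entry that passes a deflation test. The *normwise* and *elementwise* tests are, respectively,

$$
|h_{j+1,j}|\le\tau\|H\|_F,\qquad |h_{j+1,j}|\le\tau(|h_{jj}|+|h_{j+1,j+1}|).
$$

Both have been used in LAPACK with $\tau=u$ [10]. For $\tau\ge u$, both are passed if $|h_{j+1,j}|\le u|h_{jj}|/2$.

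In Section 3 we assume only this about step 3: *if a subdiagonal entry of $H$ passes the test, then the at most $n$ returned values are determined by the two diagonal blocks that it separates and by the computed norms $\|H\|_F$ and $\|T\|_F$.* The shifts, and the treatment of small diagonal entries of $T$, are arbitrary.

**Definition 2.2 (Failure probability).** Let $P$ be a random pencil. Let $\Delta_p$ be the smallest distance between a finite eigenvalue of $P$ and a finite value returned by QZ in precision $p$, with $\Delta_p=\infty$ if none is returned. The failure probability is

$$
\Phi=\lim_{t\downarrow0}\ \liminf_{p\to\infty}\ \mathbb P\{\Delta_p\ge t\}.
$$

Thus $\Phi$ counts only total failures, in which every eigenvalue is missed by an amount that does not shrink with $u$. If the backward error of QZ were a random perturbation as in [8], then $\Phi$ would be zero for all the ensembles below.

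## 3 Probabilistic analysis of the rounding errors

A standard way to demonstrate Wilkinson's observation is to pad a regular pencil with zeros and multiply it by random orthogonal matrices, as in [4, §1]. Our first theorem concerns this experiment.

**Theorem 3.1.** *Let $m\ge3$ and $n>m$. Let $(R_0,R_1)$ be a pair of random $m\times m$ matrices with any joint density. Let $U,V\in O(n)$ be Haar distributed, independent of each other and of this pair. Put*

$$
P(z)=U\begin{bmatrix}R_0-zR_1&0\\0&0\end{bmatrix}V^T.
$$

*Then $\Phi>0$ for either deflation test and any tolerance $\tau\ge u$.*

The density may be concentrated as closely as we wish around a well-conditioned diagonal pencil, so large weak condition numbers play no part.

The exact zeros that cause this failure arise by chance in step 1. In system pencils they are present from the start, and failure becomes the typical outcome.

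**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $m\ge3$, $q\ge2$ and $n=m+q$. Let $F\in\mathbb R^{m\times m}$, $v,w\in\mathbb R^m$ and $\alpha,\beta\in\mathbb R^q$ have a joint density, and put*

$$
P(z)=A-zB=\begin{bmatrix}F-zI&v\beta^T\\ \alpha w^T&\alpha\beta^T\end{bmatrix}.
$$

*Assume that one of the following holds almost surely:*

*(a) the normwise test is used, and $\tau\|A\|_F\ge Cnu\|Ae_{m+2}\|$;*

*(b) either test is used, $\tau\ge u$, $|a_{21}|\le|a_{31}|$, and $|a_{2,m+1}|\ge Cn\|(a_{3,m+1},\dots,a_{n,m+1})\|$.*

*Then*

$$
\Phi\ge1-(7/8)^{q-1}.
$$

*If each expression in (2.2) is evaluated with one multiplication and one fused multiply-add, then $\Phi=1$.*

The finite eigenvalues of this pencil are those of $F-vw^T$, and they are almost surely simple. For $\tau=u$, each of (a) and (b) holds on a nonempty open set of parameters. For the normwise test with $\tau\ge Cnu$, condition (a) always holds.

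We first collect two lemmas and then prove the theorems. At the end of the section we check that the rounding of the input is not responsible for the failure.

### 3.1 Probabilistic preliminaries

**Lemma 3.3.** *Let $\theta$ have a density on a ball. Let $f_1,\dots,f_J$ be real analytic functions on that ball whose real span does not contain the constant $1$. Fix integers $e_j$, and define the* positions

$$
\xi_j=f_j(\theta)/(2^{e_j}u)\pmod 1.
$$

*As $p\to\infty$, the law of $(\theta,\xi)$ converges to the product of the law of $\theta$ and Haar measure on a closed subgroup of $(\mathbb R/\mathbb Z)^J$. If $f_j$ is not a rational linear combination of the other functions, then in the limit $\xi_j$ is uniform and independent of $\theta$ and the other positions.*

*Proof.* For $k\in\mathbb Z^J$, the function $f=\sum k_j2^{-e_j}f_j$ is zero or nonconstant. In the second case its gradient is nonzero almost everywhere, so it maps absolutely continuous measures to absolutely continuous measures. The Riemann–Lebesgue lemma gives

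$$
\mathbb E\big[\chi(\theta)e^{2\pi if(\theta)/u}\big]\to0
$$

for every bounded continuous $\chi$. The limiting Fourier coefficients are therefore those of Haar measure on the annihilator of $\{k:f\equiv0\}$. Under the last hypothesis, every $k$ in this set has $k_j=0$. ∎

The next lemma says that QZ cannot recover eigenvalues that depend on entries it has discarded.

**Lemma 3.4.** *Let $P$ depend on parameters $(\theta',y)$ with a joint density, where $y\in\mathbb R^{m-1}$ and $m\ge3$. Suppose that its finite eigenvalues are those of*

$$
K=\begin{bmatrix}\kappa&(y+y_0)^T\\ k&K'\end{bmatrix},
$$

*where $\kappa,y_0,k,K'$ and $B$ depend only on $\theta'$, and $(K',k)$ has a density. Suppose that, for fixed $\theta'$, the function $N=\|A\|_F^2$ is a quadratic polynomial in $y$ with positive definite leading part.*

*Let $\mathcal E_p$ be events on which a fixed subdiagonal entry of $H$ passes the test and the two diagonal blocks are functions of $\theta'$ and $p$ alone. Then $\Phi\ge\liminf_p\mathbb P(\mathcal E_p)$.*

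*Proof.* Condition on $(\theta',N)$. The computed norms are floating-point numbers within relative distance $O(u)$ of $\sqrt N$ and $\|B\|_F$, so each has a bounded number of possible values. Hence on $\mathcal E_p$ the returned values lie in a set $\Lambda_p(\theta',N)$ of at most $L$ numbers, with $L$ depending only on $n$.

The conditional law of $y$ has a density on an ellipsoid of dimension $m-2\ge1$. For $\mu\in\mathbb C$,

$$
\det(K-\mu I)=(\kappa-\mu)\det(K'-\mu I)-(y+y_0)^T\operatorname{adj}(K'-\mu I)\,k .
$$

Almost surely $k$ is a cyclic vector for $K'$. The adjugate is, up to sign, a monic polynomial of degree $m-2$ in $K'$, so it does not annihilate $k$ for any $\mu$. The determinant is thus a nonconstant affine function of $y$, and it vanishes with conditional probability zero.

It follows that the conditional mean counting measure of the eigenvalues has no atoms. The largest mass $M(t)$ that it gives to a disc of radius $t$ therefore tends to zero with $t$. Now

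$$
\mathbb P(\mathcal E_p\cap\{\Delta_p<t\})\le L\,\mathbb E[M(t)].
$$

The right-hand side does not depend on $p$, and it tends to zero by dominated convergence. ∎

### 3.2 Proof of Theorem 3.1

We construct an event on which step 1 leaves the last $n-m$ rows of $B$ exactly zero, and leaves a single nonzero entry in those rows of $A$.

*Coordinates.* In exact arithmetic, step 1 almost surely uses one rotation for each subdiagonal position in the first $m$ columns, and none afterwards. It produces a factorization

$$
P(z)=Q(\varphi)\,(K-zI)\,Y.
$$

Here $\varphi$ lists the rotation angles, $Q(\varphi)$ has $m$ orthonormal columns, and $Y$ is $m\times n$ upper trapezoidal with positive diagonal.

To find the law of $\theta=(\varphi,K,Y)$, let $U_1,V_1$ be the first $m$ columns of $U,V$, and take the QR factorization $R_1V_1^T=WY$. Then $Q=U_1W$ and $K=W^TR_0R_1^{-1}W$. So $(K,Y)$ has a density, while $Q$ is uniformly distributed and independent of $(K,Y)$. The angles $\varphi$ are spherical coordinates for the successive columns of $Q$, and have a positive density on their range.

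Let $\psi$ be the last angle, which rotates rows $m$ and $m+1$, and put

$$
\omega=(KY)_{m1}=K_{m1}Y_{11},\qquad \Pi=\omega\cos\psi\sin\psi.
$$

Step 1 obtains the entry $a_{m+1,1}=0$ as the difference of two products, both equal to $\Pi$.

*A forced sweep.* Apply the following exact operations to the $m\times n$ pencil $(K-zI)Y$.

- Multiply row $m$ by $\operatorname{sign}\omega$.
- Rotate columns $m+1$ and $m$ by the rotation defined by
$$
(f,g)=-\operatorname{sign}(\Pi)\,|\omega|^{-1}\,(Y_{m,m+1},Y_{mm}). \tag{3.1}
$$
- Perform the steps $i=m,\dots,3$ of sweep 1.

The rotation (3.1) makes $b_{mm}=0$. Suppose that $b_{ii}=0$ when step $i$ begins. The diagonal block of $B$ with indices $i-1,i$ then has a zero second row. The row rotation makes its two rows proportional, and the column rotation annihilates its whole first column. The zero thus moves up the diagonal until $b_{22}=0$.

At the end, the second column of $B$ is a multiple of the first. The pencil still has the form $(\tilde K-zI)\tilde Y$, so the same relation holds for $A$. Hence

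$$
a_{32}=\dots=a_{m2}=0,\qquad a_{11}=K_{11}b_{11},\qquad a_{12}=K_{11}b_{12}. \tag{3.2}
$$

Let $x$ span the kernel of the first $m+1$ columns of $Y$. Once $b_{ii}=0$, the transformed vector $x$ is supported on its first $i$ coordinates. So the column angles are, up to signs and constant shifts, spherical coordinates of $(x_2,\dots,x_{m+1})$. The row angles are spherical coordinates of $(K_{21},\dots,K_{m1})$. These angles and $\varphi$ can all be varied independently. Moreover, the final entry $a_{22}$ has modulus

$$
D=Y_{11}\,\|(K_{21},\dots,K_{m1})\|\,\frac{|x_1|}{\|(x_2,\dots,x_{m+1})\|},
$$

which is almost surely positive and does not depend on $\varphi$.

*Linear relations.* Call a *node* the exact value of an input entry, or of an intermediate result of step 1 or of the forced sweep. We include $\omega^2$ and $1/|\omega|$, and we count $\Pi$ only once. Near almost every $\theta$, the sequence of operations is fixed and the nodes are analytic.

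Each node is homogeneous in $K$ and, separately, in $Y$. The only nonzero nodes of degree zero in both are the cosines and sines of the rotations. Since the angles vary independently, the span of the nodes does not contain $1$, and $\cos\psi$ is not a linear combination of the other nodes.

Consider next the nodes of degree one in both $K$ and $Y$. Those computed before the last rotation of step 1 are affine in $(\cos\psi,\sin\psi)$. Those computed after it do not involve $\psi$. The rotation itself forms the products

$$
(KY)_{mj}\cos^2\psi,\qquad (KY)_{mj}\sin^2\psi,\qquad (KY)_{mj}\cos\psi\sin\psi .
$$

Among the $(KY)_{mj}$, only $\omega$ involves $Y_{11}$. Comparing coefficients of $\sin2\psi$ shows that $\Pi$ is not a linear combination of the other nodes either.

*The event.* Choose a closed ball of positive probability on which the sequence of operations is fixed, each node is identically zero or has modulus strictly between two fixed consecutive powers of two, and

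$$
8|\sin\psi|\,\|A\|_F<D. \tag{3.3}
$$

This is possible because $\|A\|_F=\|KY\|_F$ and $D$ are independent of $\psi$.

For each nonzero node $f$ other than $\Pi$, write the nearest floating-point number as $f^\circ=f(1+\delta_fu)$. Write the nearest *midpoint* between consecutive floating-point numbers to $\Pi$ as $\Pi(1+\delta_\Pi u)$. For a small constant $\eta>0$, let $\mathcal E_p$ be the event that $\theta$ lies in the interior of the ball and

$$
\frac\eta2<\delta_{\cos\psi}<\eta,\qquad \frac\eta5<\delta_\Pi<\frac\eta3,\qquad |\delta_f|<\frac\eta{20}\ \text{ for all other } f.
$$

Apply Lemma 3.3 with $2^{e_j}u$ equal to the spacing at the $j$th node. In the limit, the positions of $\cos\psi$ and $\Pi$ are uniform and independent of everything else. The other positions follow a Haar measure, which gives positive mass to every neighbourhood of zero. The conditions defining $\mathcal E_p$ are open in $(\theta,\xi)$ and do not depend on $p$. Therefore

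$$
\liminf_{p\to\infty}\mathbb P(\mathcal E_p)>0. \tag{3.4}
$$

*The computation on $\mathcal E_p$.* Take $\eta$ small and $p$ large. We claim that, apart from the two products $\Pi$ and their difference, every nonzero node $f$ is computed as $f^\circ$ and every zero node is computed as $0$.

This follows by induction over the operations. For a nonzero node, the unrounded result is $f(1+O(\eta u))$, with a constant depending only on the ball, so it rounds to $f^\circ$. A zero node comes either from zero operands or from the cancellation of two nodes of equal modulus, whose nearest floating-point numbers cancel too.

The two exceptional products are $\cos\psi\cdot(\omega\sin\psi)$ and $\sin\psi\cdot(\omega\cos\psi)$. Before rounding they equal $\Pi(1+\delta'u)$ and $\Pi(1+\delta''u)$, where

$$
\delta'>\tfrac{9}{20}\eta-O(u),\qquad |\delta''|<\tfrac1{10}\eta+O(u).
$$

They lie on opposite sides of the midpoint and round to adjacent numbers. So after step 1 the last $n-m$ rows of $A$ and $B$ vanish, except for

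$$
a_{m+1,1}=\zeta:=\operatorname{sign}(\Pi)\operatorname{sp}(\Pi).
$$

The first rotation of sweep 1 annihilates $\zeta$ against $\omega^\circ$. The term $\zeta^2=O(u^2)$ is lost in rounding. Hence $\rho=|\omega^\circ|$, $c=\operatorname{sign}\omega$, and $s=\zeta\cdot(1/|\omega|)^\circ$. Row $m$ is multiplied by $c$. Apart from the annihilated entry, row $m+1$ becomes the rounded product of $-s$ and the old row $m$.

Since $|\zeta|$ is a power of two, the next column rotation is exactly the one computed from (3.1). From here on, the sweep acts on the first $m$ rows as the floating-point execution of the forced sweep. By the claim, the zeros in (3.2) are computed exactly.

*The split.* After sweep 1, the only possibly nonzero entry of column 2 below row 2 is in row $m+1$. By (2.1) its modulus is at most

$$
2|\zeta|\,\|A\|_F/|\omega|\le2u|\sin\psi|\,\|A\|_F .
$$

Sweep 2 moves it to position $(3,2)$. By (3.3), $|h_{32}|\le uD/4\le u|h_{22}|/2$, so the test is passed.

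Let $y=(K_{12},\dots,K_{1m})$ and let $\theta'$ collect the other parameters. After sweep 1, the computed matrix $B$, the computed rows $2,\dots,n$ of $A$, and, by (3.2), the computed $a_{11}$ and $a_{12}$ are functions of $\theta'$. The later sweeps are computed from rows $3,\dots,n$ and leave the leading $2\times2$ block unchanged. So both diagonal blocks are functions of $\theta'$.

Since $Y$ has full row rank, $\|KY\|_F^2$ has the form required in Lemma 3.4. That lemma and (3.4) give $\Phi>0$. ∎

### 3.3 Proof of Theorem 3.2

Step 1 does nothing, because $B=\operatorname{diag}(I_m,0)$. The first $q-1$ rotations of sweep 1 act on the last $q$ rows. In exact arithmetic they would annihilate rows $m+2,\dots,n$ completely. Let $\mathcal E_p$ be the event that they leave a nonzero entry in one of these rows in column $m+1$.

*The reduction on $\mathcal E_p$.* Rotations among zero rows of $B$ cause no column rotations. At each of the remaining steps $i=m+1,\dots,3$ of sweep 1, column $i$ of $B$ is exactly zero and the row rotation creates a nonzero entry $b_{i,i-1}$. The column rotation is therefore an exact interchange, up to sign. So the original column $m+1$ moves to position 2. Afterwards $b_{33},\dots,b_{m+1,m+1}$ are nonzero, and the last $q-1$ rows and columns of $B$ are still zero.

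In sweep 2, the event $\mathcal E_p$ ensures that the entry to be annihilated is nonzero at every step $i=m+2,\dots,4$. However small it is, it creates a nonzero $b_{i,i-1}$ next to $b_{ii}=0$. The column rotations are again interchanges, and the original column $m+2$ moves to position 3.

The first three columns are now the original columns $1$, $m+1$ and $m+2$, altered only by row rotations and signs. Later column rotations do not involve them. No rotation in step 2 is computed from the first row, and no row rotation involves it. So the two diagonal blocks separated by $h_{43}$ do not depend on

$$
y=(F_{12},\dots,F_{1m}).
$$

*The split.* Let $x$ and $x'$ be the original columns $m+1$ and $m+2$ of $A$, so that $x'=\gamma x$ with $\gamma=\beta_2/\beta_1$. Follow their computed values $\hat x,\hat x'$ through the first two sweeps, ignoring the signs caused by interchanges, and put $d=\hat x'-\gamma\hat x$.

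Both columns undergo the same row rotations, at most $2n$ of them, so $\|d\|=O(nu\|x'\|)$. After sweep 2 the vector $\hat x$ vanishes below row 3. Sweep 3 therefore gives $|h_{43}|=O(nu\|x'\|)$, and the test is passed in case (a).

In case (b), put $\ell=\|(x_3,\dots,x_n)\|$. The last rotation of sweep 1 has $|s|\ge0.7$, and it leaves $|\hat x_3|\ge|x_2|/2$. All rotations except the last one of each sweep act on pairs of entries of $\hat x$ of norm $O(\ell)$. Just before the last rotation of sweep 2 we thus have

$$
\|(d_4,\dots,d_n)\|=O(nu|\gamma|\ell),\qquad d_3=O(u|\gamma x_2|).
$$

That rotation has $|s|=O(\ell/|x_2|)$. It replaces $\hat x_4'$ by

$$
cd_4-sd_3+O(u)\big(|c\hat x_4'|+|s\hat x_3'|\big)=O(nu|\gamma|\ell).
$$

Hence $|h_{43}|=O(nu|\gamma|\ell)$, while $|h_{33}|\ge|\gamma x_2|/3$. The test is passed if $C$ is large enough.

Lemma 3.4, with $K=F-vw^T$, now gives $\Phi\ge\liminf_p\mathbb P(\mathcal E_p)$. Everything so far also holds with fused multiply-add.

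*The probability of $\mathcal E_p$.* Put $\rho_q=\alpha_q$ and $\rho_i=\operatorname{sign}(w_1)\|(\alpha_i,\dots,\alpha_q)\|$ for $i<q$. The exact rotation of rows $m+i$ and $m+i+1$ has $c_i=\alpha_i/\rho_i$ and $s_i=\rho_{i+1}/\rho_i$. In column $m+1$ it acts on the pair $\beta_1(\alpha_i,\rho_{i+1})$. The new input entry and the products in (2.2) are $\beta_1$ times

$$
\alpha_i,\qquad \alpha_i^2/\rho_i,\qquad \rho_{i+1}^2/\rho_i,\qquad \pi_i:=\alpha_i\rho_{i+1}/\rho_i. \tag{3.5}
$$

The last product occurs twice. Let $\zeta_i$ be the computed difference of its two occurrences, so that $\mathcal E_p$ is the event that some $\zeta_i\ne0$.

As functions of $\alpha_i$, the four expressions (3.5) and the constant $1$ are linearly independent, because $\rho_i$ is not a rational function of $\alpha_i$. The expressions of larger index do not involve $\alpha_i$. So for almost every $\alpha$, these $4(q-1)$ numbers together with $\alpha_q$ are linearly independent over $\mathbb Q$.

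Condition on all parameters except $\beta_1$. The computed $c_i,s_i$ depend only on the first column of $A$, so they are now deterministic. To bound an upper limit, we may pass to a subsequence of precisions along which their errors, divided by $u$, converge. We may also restrict $\beta_1$ to an interval on which the inputs, the products and the sums $\beta_1\rho_i$ stay between fixed consecutive powers of two.

Take positions modulo $2^eu$, where $2^eu$ is at least twice every spacing involved. By Lemma 3.3, the positions of the inputs and products become independent and uniform. The errors of the computed values, divided by $u$, converge jointly with them to functions of $\beta_1$ and the positions. Indeed, the rounding of an input or a product is discontinuous at only finitely many values of its own position, which is uniform given the errors in its operands. The rounding of a sum, including ties, depends only on the residues of its two floating-point summands modulo $2^eu$.

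In this limit, condition on $\beta_1$ and all positions of index greater than $i$. They determine the error in $\beta_1\rho_{i+1}$, and whether $\zeta_{i+1},\dots,\zeta_{q-1}$ vanish. Let $G$ be the difference of the two unrounded occurrences of $\beta_1\pi_i$, in units of $\operatorname{sp}(\beta_1\pi_i)$. The rounding error of the input $\beta_1\alpha_i$ makes $G$ uniform on an interval of length

$$
|s_i|\operatorname{sp}(\beta_1\alpha_i)/\operatorname{sp}(\beta_1\pi_i)\ge1/2,
$$

by (2.1). The position of $\beta_1\pi_i$ is uniform and independent of $G$. So the two occurrences round differently with probability

$$
\mathbb E\min(1,|G|)\ge1/8 .
$$

Multiplying over $i=q-1,\dots,1$, and removing the conditioning by Fatou's lemma, gives $\limsup_p\mathbb P(\mathcal E_p^c)\le(7/8)^{q-1}$.

With fused multiply-add, $\zeta_{q-1}=0$ requires one unrounded occurrence of $\beta_1\pi_{q-1}$ to be a floating-point number. Given the errors in its operands, this confines its position to a finite set. The limiting probability of this closed event is zero, so $\mathbb P(\mathcal E_p)\to1$. ∎

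### 3.4 The rounded data

The rounding of the input behaves as the theory of weak condition numbers predicts.

**Proposition 3.5.** *For the ensembles of Theorems 3.1 and 3.2 and every $\delta>0$, there is $C$ such that the following holds for all large $p$. With probability at least $1-\delta$, every finite eigenvalue of $P$ is within $Cu$ of an exact eigenvalue of the rounded pencil.*

*Proof.* In both ensembles the nonconstant entries of $(A,B)$ and the constant $1$ are linearly independent functions of the parameters. Write the rounded pencil as $P+uE$. By Lemma 3.3, the corresponding entries of $E$ are, in the limit and given $P$, independent and uniform on intervals.

Choose orthonormal bases in which $P=R\oplus0$ with $R$ regular, and partition $E$ accordingly. For each finite eigenvalue $\lambda$, the matrix $E_{22}(\lambda)$ is almost surely invertible in the limit. Outside an event of small probability, the Schur complement

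$$
R+u(E_{11}-E_{12}E_{22}^{-1}E_{21})
$$

is therefore $R+O(u)$ on a fixed disc about $\lambda$. As $\lambda$ is simple, Rouché's theorem gives the claim. ∎

## 4 Conditions under which QZ is accurate

Both failures begin with the annihilation of an entry that consists only of rounding error. The *guarded* algorithm with threshold $\nu$ differs from Algorithm 2.1 in two ways:

- In steps 1 and 2, an entry to be annihilated that has modulus at most $\nu$ is set to zero without a rotation.
- After step 2, subdiagonal entries of modulus at most $\nu$ are set to zero.

In this section the rounding errors may be arbitrary relative errors of size at most $u$. We say that step 3 *has backward error $\epsilon$* if, for each split-off diagonal block with invertible leading coefficient, it returns the exact eigenvalues of a pencil within $\epsilon$ of that block.

**Theorem 4.1.** *Let $P$ be a real $n\times n$ pencil of normal rank $r$ without infinite eigenvalues. Let $\lambda$ be an eigenvalue with largest partial multiplicity $\mu$. For almost every $Z\in O(n)$ there is $C=C(P,Z)$ such that the following holds for the input $PZ$, whenever step 3 has backward error $\epsilon$ and $u,\epsilon\le1/C$.*

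*(i) The guarded algorithm with $Cu\le\nu\le1/C$ returns a value within $C(u+\epsilon)^{1/\mu}$ of $\lambda$.*

*(ii) If $r=n-1$ and $A,B$ have no common left null vector, the same is true of the unmodified algorithm with the normwise test and $\tau\ge Cu$.*

For example, $\nu=\sqrt u$ is admissible in all sufficiently high precisions. If $\epsilon=O(u)$, it yields simple eigenvalues with error $O(u)$. Infinite eigenvalues can be made finite by first replacing $(A,B)$ with $(cA+sB,\,cB-sA)$ for a generic angle. The case $n=m+1$ of Theorem 3.1 shows that the null vector hypothesis in (ii) cannot be dropped.

The proof rests on a description of what the reduction does without rounding errors.

### 4.1 The reduction in exact arithmetic

**Proposition 4.2.** *Let $P$ and $\lambda$ be as in Theorem 4.1. For almost every $Z$, steps 1 and 2 in exact arithmetic transform $PZ$ into a block upper triangular pencil. One diagonal block $R$ has an invertible leading coefficient and the same partial multiplicities at $\lambda$ as $P$.*

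*Under the hypotheses of (ii), $R$ is the trailing block, it is preceded by one unreduced block of order $j\ge2$, and $t_{22}$ is the only zero on the diagonal of $T$.*

*Proof.* Let $\mathcal O$ be the ring of complex rational functions with no pole at $\lambda$. By the Smith form, the cokernel of a square pencil over $\mathcal O$ is the direct sum of a free module, whose rank is the corank of the pencil, and a torsion module, which determines the partial multiplicities at $\lambda$.

We follow the reduction in stages. At the start of each stage, the part that remains to be reduced is a trailing diagonal block $P'=A'-zB'$, of order $n'$ and normal rank $r'$, with three properties.

1. $B'$ is upper triangular, its first $r'$ diagonal entries are nonzero, and its other rows vanish.
2. The first $r'$ columns of $P'$ generate its column module over $\mathcal O$.
3. $P'$ has the same partial multiplicities at $\lambda$ as $P$.

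These hold after step 1 if the span $\mathcal G$ of the first $r$ columns of $Z$ is generic. Property 1 follows from $\operatorname{rank}B=r$. For property 2, the column module $\mathcal M$ is free of rank $r$. So $r$ generic real combinations of the columns span $\mathcal M/(z-\lambda)\mathcal M$, and they generate $\mathcal M$ by Nakayama's lemma.

Suppose that the last $n'-r'$ rows of $A'$ vanish. Then the remaining rotations involve only the first $r'$ rows and columns. By properties 1–3, the leading block of order $r'$ is the required $R$.

*A nonterminal stage.* Otherwise, assume for the moment that

$$
A'e_1\notin\operatorname{range}B',\qquad y(\lambda)^TB'e_1\ne0 \tag{4.1}
$$

for some polynomial vector $y(z)$ with $y(z)^TP'(z)=0$.

By the first condition, the first sweep moves the zero in position $r'+1$ on the diagonal of $B'$ up to position 2, as in Section 3.2. The other diagonal entries up to position $r'+1$ are then nonzero, the later rows of $B'$ vanish, and $a'_{21}\ne0$. Columns beyond $r'+1$ have not been rotated.

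Suppose that this pattern holds at the start of sweep $i$, where $2\le i\le r'+1$, and that $a'_{21},\dots,a'_{i,i-1}$ are nonzero. For $k>r'+1$, consider the minor with rows $2,\dots,r'+1,k$ and columns $1,\dots,r'+1$. Its coefficient of $z^{r'+1-i}$ is

$$
\pm a'_{21}\cdots a'_{i,i-1}\;a'_{ki}\;b'_{i+1,i+1}\cdots b'_{r'+1,r'+1}.
$$

The minor has order $r'+1$, so it vanishes, and $a'_{ki}=0$. Sweep $i$ therefore rotates only rows and columns $i+1,\dots,r'+1$, and it preserves the pattern.

Consequently there is a first $j$ with $2\le j\le r'+1$ such that column $j$ already vanishes below the diagonal when its sweep begins. At that point

$$
P'=\begin{bmatrix}N&*\\0&P''\end{bmatrix},
$$

where $N$ is unreduced Hessenberg-triangular of order $j$.

The subdiagonal entries of $N$ are nonzero constants. In $\operatorname{coker}P'$, the classes of $e_2,\dots,e_j$ are therefore multiples of the class of $e_1$, and

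$$
\operatorname{coker}P''=\operatorname{coker}P'/\mathcal Oe_1 .
$$

The vector $e_1$ is a nonzero multiple of $B'e_1$ and is fixed by the row rotations of this stage. By (4.1), $y$ defines a homomorphism $\operatorname{coker}P'\to\mathcal O$ that sends $e_1$ to a unit. So $\mathcal Oe_1$ is a free direct summand. Passing to $P''$ preserves the torsion and lowers the corank by one.

Thus $P''$ has normal rank $r''=r'+1-j$ and satisfies properties 1 and 3. The first $r'+1$ columns of $P'$ were rotated only among themselves, so they still generate its column module. Projecting onto the last $n'-j$ rows gives property 2 for $P''$.

*Condition (4.1) holds almost surely.* Take $Z$ Haar distributed, and condition on $\mathcal G$ and the last $n-r$ columns. The first $r$ columns can be generated by orthonormalizing independent Gaussian vectors $g_1,\dots,g_r\in\mathcal G$.

At stage $l$, the block $P'$ represents the pencil induced by $P$ between two quotient spaces of $\mathbb R^n$. We claim that

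- these quotients depend only on $g_1,\dots,g_{l-1}$;
- the first $r'$ column basis vectors span the image of $\mathcal G$;
- for $i\le r'$, the image of $g_{l+i-1}$ lies in the span of the first $i$ of them.

This is clear for $l=1$. Assume it at stage $l$. Then $e_1$ is proportional to the image of $g_l$, which has a density on the span of the first $r'$ basis vectors, given the earlier $g_i$. It suffices to see that each condition in (4.1) fails only on a proper subspace of this span.

If the first condition failed on the whole span, property 2 would make the last $n'-r'$ rows of $A'$ vanish. For the second, take a polynomial basis $L(z)$ of the left null space with $L(\lambda)$ of full column rank. Failure on the whole span would give $L(\lambda)^TB'=0$, and hence $L(\lambda)^TA'=0$. Again the last rows of $A'$ would vanish. So (4.1) holds almost surely at a nonterminal stage.

It remains to pass to stage $l+1$. Let $\mathcal Z_i$ and $\mathcal Q_i$ be the spans of the first $i$ column and row basis vectors at the end of stage $l$. Let $\mathcal S$ be the span of the first $r'+1$ column basis vectors, which is the image of $\mathcal G+\mathbb RZe_{r+l}$. Then $\mathcal Q_1=B'\mathcal Z_1$, and for $i<j$,

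$$
\mathcal Q_{i+1}=\mathcal Q_i+A'\mathcal Z_i,\qquad 
\mathcal Z_{i+1}=\{x\in\mathcal S:B'x\in\mathcal Q_{i+1}\}. \tag{4.2}
$$

So the new quotients depend only on $g_1,\dots,g_l$.

The space $\mathcal Z_2$ contains a nonzero null vector of $B'$. By property 1, this vector and the image of $\mathcal G$ span $\mathcal S$. This proves the second claim.

Finally, the column rotations in a sweep proceed from right to left. A vector in the span of the first $i$ basis vectors before a sweep thus lies in the span of the first $i+1$ after it. The stage has $j-1$ sweeps, so the image of $g_{l+i}$ ends in the span of the first $j+i$ basis vectors. Since $r''\le r'-1$, this proves the third claim.

The corank decreases at each stage, so the process terminates. Under the hypotheses of (ii) there is exactly one nonterminal stage, which gives the last assertion. ∎

### 4.2 Proof of Theorem 4.1

Fix $Z$ as in Proposition 4.2. Implied constants may depend on $P$ and $Z$.

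For (i), compare the guarded computation with the exact one. We show by induction that their entries differ by $O(u)$. If the exact entry to be annihilated is zero, the computed one is $O(u)$ and falls below the threshold, so neither computation rotates. If it is nonzero, the computed entry exceeds the threshold, and the rotation depends smoothly on its defining pair. In both cases the difference remains $O(u)$. For the same reason, the two computations end with the same zero subdiagonal entries. The guarded algorithm thus splits off a block within $O(u)$ of $R$.

For (ii), backward stability of the rotations shows that the computed Hessenberg-triangular pencil equals $\hat Q^T(PZ+O(u))\hat Z$, with $\hat Q,\hat Z$ orthogonal and $\hat Ze_1=e_1$. We claim that, for $i\le j$, the spans of the first $i$ columns of $\hat Q$ and $\hat Z$ are within $O(u)$ of the exact spaces $\mathcal Q_i$ and $\mathcal Z_i$.

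For $i=1$ this holds because $t_{11}\ne0$. Assume it for some $i<j$. The exact entry $h_{i+1,i}$ is nonzero, so the first relation in (4.2) determines the next row space up to $O(u)$. The matrix $BZ$ then maps the next computed column space to within $O(u)$ of $\mathcal Q_{i+1}$. The last $n-i-1$ rows of the exact $T$ have the form $[\,0\ \ S\,]$ with $S$ invertible. Hence that column space is within $O(u)$ of $\mathcal Z_{i+1}$, which proves the claim.

It follows that the computed $h_{j+1,j}$ is $O(u)$ and passes the normwise test. The trailing block is within $O(u)$ of a pencil orthogonally equivalent to $R$.

In both cases, step 3 returns the eigenvalues of a perturbation of $R$ of size $O(u+\epsilon)$. The leading coefficient of $R$ is invertible, and its largest Jordan block at $\lambda$ has order $\mu$. The classical perturbation bound for matrix eigenvalues gives an error $O((u+\epsilon)^{1/\mu})$. ∎

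## 5 Conclusions and outlook

Weak condition numbers correctly describe the effect of rounding the data in our examples, but they do not describe the output of QZ. Floating-point cancellation produces exact zeros with positive probability, which no continuous model of rounding errors does. A rotation depends only on the ratio of its two defining entries, so an exact zero in $B$ beside a rounding error in $A$ can change the whole course of the reduction. Deflation then discards the entries that determine the eigenvalues.

The results have several limits. They are asymptotic in the precision, and we report no numerical experiments. Theorem 3.1 gives no explicit probability, and it assumes that step 1 uses rotations without fused multiply-add. Theorem 3.2 does not depend on how step 1 treats a full matrix, since $B$ is already diagonal. Neither theorem covers the stricter deflation test proposed in [10]. The constant in Theorem 4.1 depends on the smallest nonzero entries met in the exact reduction and may be large, as in a staircase method.

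Two questions remain open. The first is whether the unmodified algorithm, with the default tolerance $\tau=u$, has failure probability zero for random pencils of a fixed Kronecker structure with no common left null vector. The second is whether a deflation test alone, with no change to the reduction, can restore the behaviour that weak condition numbers predict.
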